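# A SHORT CONVERGENCE PROOF FOR THE PERTURBED PROJECTION METHOD FOR GENERAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of dos Santos and Scheimberg for their perturbed projection method in $\mathbb R^n$. The hypotheses are theirs: continuous data, $g$-cocoercivity with respect to one solution, the usual conditions on the step size and the relaxation parameters, and increasing inner approximations of the constraint set with summable weighted errors. The proof rests on one telescoping inequality whose error term does not depend on the iterates, so no preliminary bound on the iterates is needed. The inequality shows that the residuals have lower limit zero. If cocoercivity holds at every solution with the same modulus and $g$ has a continuous inverse, it also shows that the iterates converge to a solution.

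*Key words and phrases.* General variational inequality, projection method, cocoercivity, inner approximation.

## 1. Introduction

Throughout, $F,g:\mathbb R^n\to\mathbb R^n$ are continuous maps and $C$ is a nonempty closed convex set contained in the range of $g$. The General Variational Inequality associated with these data, introduced by Noor [8], reads

$$
(GVI):\qquad \text{find } x^* \text{ with } g(x^*)\in C \text{ and } \langle F(x^*),y-g(x^*)\rangle\ge0\quad\forall\,y\in C. \tag{1.1}
$$

Dos Santos and Scheimberg [10] proposed a method, called PPM, which projects at step $k$ onto an approximation $C_k\subset C$. Their basic result [10, Theorems 3.4 and 3.5] assumes that $F$ is $g$-cocoercive with respect to one solution $x^*$, together with the requirements **R1**–**R5** recalled in Section 3. It states that the distance from $g(x^k)$ to $g(x^*)$ converges and that the residuals have lower limit zero. Under further hypotheses on $F$ and $g$ they deduce convergence to a solution [10, Theorems 3.7 and 3.9–3.11].

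PPM is a relaxed fixed point iteration of the kind studied by Groetsch [6]. The standard analysis of such iterations under perturbations is the quasi-Fejér argument of Combettes [3]. Varying operators were treated by Zhao and Yang [12] and Xu [11]; see [2] and [4] for more recent developments. These works concern nonexpansive or quasi-nonexpansive maps. Their method, which is also that of [10], is the shortest we know for the present problem. It writes the step as an exact step plus an error $e^k$. Squaring the distance to $g(x^*)$ then produces a cross term of size $\lambda_k\|e^k\|\,\|g(x^k)-g(x^*)\|$, where $\lambda_k$ is the relaxation parameter. To control this term, one first bounds the iterates by a second, unsquared estimate, or else uses a Gronwall-type lemma. The cross term remains even if the perturbation is measured only at $x^*$.

In this work we remove that term. Comparing the projections onto $C_k$ and $C$ directly, we obtain

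$$
\|g(x^{k+1})-g(x^*)\|_D^2+\lambda_k(1-\lambda_k)\|R_k(x^k)\|_D^2\le\|g(x^k)-g(x^*)\|_D^2+\lambda_k\varepsilon_k .
$$

Here $R_k$ is the residual and $\varepsilon_k$ is a number *that does not depend on the iterates*. Both conclusions of the basic result follow by summation. We need no a priori bound, no lemma on perturbed real recursions and no theorem on the convergence of projections. The only property of projections that we use is their variational characterization.

Several ingredients are not ours. The treatment of the relaxation step, the addition of the tail of a series to a distance, and the final accumulation point argument are classical; see [3] and [2, Section 2.3]. Our Lemma 2.1 is a relative of the projection estimates used by Moreau [7] for moving convex sets. Its case in which the larger set is the whole space and the smaller one is a subspace is [5, Lemma 4.9(a)]. Inner approximations with conditions imposed at a solution were used for cocoercive problems by Salmon, Nguyen and Strodiot [9]. Our contribution is the inequality above and the resulting shorter analysis.

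Section 2 contains the projection inequality. Section 3 recalls the algorithm and proves the convergence theorems. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes.

## 2. Basic preliminaries

**2.1. Introduction.** We fix a symmetric positive definite matrix $D$ with least eigenvalue $\lambda_{\min}(D)$. We write $\langle v,w\rangle_D=\langle v,Dw\rangle$, and $\|\cdot\|_D$ and $\operatorname{dist}_D$ denote the associated norm and distance. The Euclidean norm is $\|\cdot\|$.

**2.2. D-projection.** For a nonempty closed convex set $K$, let $P_K^D(w)$ be the point of $K$ nearest to $w$ in the $D$-norm. We recall (see [1, Chapter 3]) that $p=P_K^D(w)$ if and only if

$$
p\in K\quad\text{and}\quad\langle p-w,\,y-p\rangle_D\ge0\quad\forall\,y\in K. \tag{2.1}
$$

**Lemma 2.1.** *Let $K\subset C$ be nonempty, closed and convex. For all $w,z\in\mathbb R^n$,*

$$
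\|P_K^D(w)-P_C^D(z)\|_D^2\le\|w-z\|_D^2+\operatorname{dist}_D(z,K)^2-\operatorname{dist}_D(z,C)^2 .
$$

*Proof.* Put $p=P_K^D(w)$, $q=P_K^D(z)$ and $u=P_C^D(z)$. Expanding the squares gives

$$
\begin{aligned}
\|p-z\|_D^2-\|p-u\|_D^2-\|u-z\|_D^2&=2\langle u-z,\,p-u\rangle_D,\\
\|w-z\|_D^2+\|q-z\|_D^2-\|p-z\|_D^2&=2\langle p-w,\,q-p\rangle_D+\|w+q-p-z\|_D^2 .
\end{aligned}
$$

By (2.1) both right-hand sides are nonnegative, the first because $p\in C$ and the second because $q\in K$. Adding the two lines proves the lemma. □

**2.3. Approximation of the constraint set.** Let $C_0\subset C_1\subset\dots\subset C$ be nonempty closed convex sets. For such a sequence, epiconvergence to $C$ means that every $y\in C$ is a limit of points $y^k\in C_k$. In [10] the approximation is measured by

$$
d_\gamma^D(C_k,C)=\sup_{\|z\|_D\le\gamma}\|P_{C_k}^D(z)-P_C^D(z)\|_D,\qquad\gamma\ge0 .
$$

We work with the quantity that appears in Lemma 2.1,

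$$
\varepsilon_k(z)=\operatorname{dist}_D(z,C_k)^2-\operatorname{dist}_D(z,C)^2 .
$$

Factor this difference of squares. The sum of the two distances is at most $2\operatorname{dist}_D(z,C_0)$, and their difference is at most $\|P_{C_k}^D(z)-P_C^D(z)\|_D$. Hence

$$
0\le\varepsilon_k(z)\le2\operatorname{dist}_D(z,C_0)\,d_\gamma^D(C_k,C)\qquad\text{for }\gamma=\|z\|_D. \tag{2.2}
$$

## 3. Perturbed Projection Method

**3.1. Introduction.** We keep the labels of [10] for the hypotheses. The first two are in force throughout this section.

**R1.** The sets $C_k$ are nonempty, closed and convex, $C_k\subset C_{k+1}\subset C$, and $\{C_k\}$ epiconverges to $C$.

**R2.** $\lambda_k\in(0,1]$ for every $k$.

As in [10], the step size $\alpha$ is a fixed positive number. We set

$$
W(x)=g(x)-\alpha D^{-1}F(x),\qquad T_k(x)=P_{C_k}^D(W(x)),\qquad R_k(x)=g(x)-T_k(x).
$$

Let $S$ be the solution set of (1.1). By (2.1), $x\in S$ if and only if $g(x)=P_C^D(W(x))$.

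**3.2. Algorithm PPM.** Start from any $x^0$ with $g(x^0)\in C_0$. Given $x^k$, put $x^{k+1}=x^k$ if $R_k(x^k)=0$. Otherwise take any $x^{k+1}$ such that

$$
g(x^{k+1})=(1-\lambda_k)g(x^k)+\lambda_kT_k(x^k). \tag{3.1}
$$

By induction, the right-hand side lies in $C_k\subset C_{k+1}\subset C$. So $x^{k+1}$ exists and $g(x^k)\in C$ for all $k$. Relation (3.1) also holds when $R_k(x^k)=0$, so we need not distinguish the two kinds of step. From now on $\{x^k\}$ is any sequence generated in this way.

**3.3. Convergence analysis.** The remaining hypotheses of [10] are the following.

**A1.** $S\neq\emptyset$.

**A2.** $F$ is $g$-cocoercive with modulus $\beta>0$ with respect to a solution $x^*$:

$$
\langle F(x)-F(x^*),\,g(x)-g(x^*)\rangle\ge\beta\|F(x)-F(x^*)\|^2\quad\text{whenever }g(x)\in C. \tag{3.2}
$$

**R3.** $\sum_k\lambda_k\,d_\gamma^D(C_k,C)<\infty$ for every $\gamma\ge0$.

**R4.** $\alpha\le2\beta\lambda_{\min}(D)$.

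**R5.** $\sum_k\lambda_k(1-\lambda_k)=\infty$.

We begin with the only estimate on the iterates that we shall need.

**Proposition 3.1.** *Assume **A1**, **A2** at $x^*$, and **R4**, and put $\varepsilon_k=\varepsilon_k(W(x^*))$. Then, for every $k$,*

$$
\|g(x^{k+1})-g(x^*)\|_D^2+\lambda_k(1-\lambda_k)\|R_k(x^k)\|_D^2\le\|g(x^k)-g(x^*)\|_D^2+\lambda_k\varepsilon_k. \tag{3.3}
$$

*Proof.* Put $a=g(x^k)-g(x^*)$, $b=F(x^k)-F(x^*)$ and $c=T_k(x^k)-g(x^*)$. By **R4** and (3.2),

$$
\alpha\langle b,D^{-1}b\rangle\le2\beta\|b\|^2\le2\langle a,b\rangle .
$$

Since $g(x^*)=P_C^D(W(x^*))$, Lemma 2.1 with $K=C_k$, $w=W(x^k)$ and $z=W(x^*)$ gives

$$
\|c\|_D^2-\varepsilon_k\le\|a-\alpha D^{-1}b\|_D^2=\|a\|_D^2-2\alpha\langle a,b\rangle+\alpha^2\langle b,D^{-1}b\rangle\le\|a\|_D^2 .
$$

By (3.1), the left-hand side of (3.3) equals

$$
\|(1-\lambda_k)a+\lambda_kc\|_D^2+\lambda_k(1-\lambda_k)\|a-c\|_D^2=(1-\lambda_k)\|a\|_D^2+\lambda_k\|c\|_D^2,
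$$

which is at most $\|a\|_D^2+\lambda_k\varepsilon_k$. □

The next lemma identifies solutions. It uses only **R1** and **R2**.

**Lemma 3.2.** *If $R_j(x^j)\to0$, $g(x^j)\to g(\bar x)$ and $F(x^j)\to F(\bar x)$ along an infinite set of indices $j$, then $\bar x\in S$.*

*Proof.* Since $C$ is closed, $g(\bar x)\in C$. Let $y\in C$ and choose $y^j\in C_j$ with $y^j\to y$. By (2.1),

$$
\langle T_j(x^j)-W(x^j),\,y^j-T_j(x^j)\rangle_D\ge0 .
$$

Here $T_j(x^j)\to g(\bar x)$ and $W(x^j)\to W(\bar x)$. In the limit, $\alpha\langle F(\bar x),y-g(\bar x)\rangle\ge0$. □

**Remark 3.3.** If $x^k=\bar x$ for all large $k$, then (3.1) gives $R_k(x^k)=0$ for these $k$, and so $\bar x\in S$. This is [10, Theorem 3.2].

We can now prove the basic result, which comprises [10, Theorems 3.4 and 3.5].

**Theorem 3.4.** *Assume **A1**, **A2** at $x^*$, and **R1**–**R4**. Then $\{\|g(x^k)-g(x^*)\|_D\}$ converges, and*

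$$
\sum_{k=0}^\infty\lambda_k(1-\lambda_k)\|R_k(x^k)\|_D^2<\infty .
$$

*If **R5** also holds, then $\liminf_k\|R_k(x^k)\|_D=0$.*

*Proof.* By (2.2) and **R3**, the series $\sum_k\lambda_k\varepsilon_k$ converges. Put

$$
V_k=\|g(x^k)-g(x^*)\|_D^2+\sum_{i\ge k}\lambda_i\varepsilon_i\ \ge 0 .
$$

Inequality (3.3) says that $\lambda_k(1-\lambda_k)\|R_k(x^k)\|_D^2\le V_k-V_{k+1}$. So the series in the statement is at most $V_0$, and $\{V_k\}$ is nonincreasing and therefore convergent. The tails $\sum_{i\ge k}\lambda_i\varepsilon_i$ tend to zero, so $\|g(x^k)-g(x^*)\|_D$ converges. The last assertion follows by comparing the series with **R5**. □

To pass from residuals to solutions, [10] uses one of two further conditions.

**(L)** $F$ is $g$-Lipschitz on $C$: for some $L$, we have $\|F(x)-F(y)\|\le L\|g(x)-g(y)\|$ whenever $g(x),g(y)\in C$.

**(B)** $g^{-1}$ is locally bounded on $C$: the preimage under $g$ of every bounded subset of $C$ is bounded.

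The next theorem covers Lemmas 3.6 and 3.8 and Theorems 3.7 and 3.9 of [10].

**Theorem 3.5.** *Assume **A1**, **A2** and **R1**–**R5**. Let $\overline N$ be any infinite set of indices along which $R_j(x^j)\to0$; such sets exist by Theorem 3.4.*

*(a) Every accumulation point of $\{x^j\}_{j\in\overline N}$ belongs to $S$. Under **(B)**, such points exist.*

*(b) There are an infinite set $\hat N\subset\overline N$ and a point $\bar x$ with $g(\bar x)\in C$ such that $g(x^j)\to g(\bar x)$ along $\hat N$. Under **(L)** or **(B)**, they can be chosen with $\bar x\in S$.*

*Proof.* By Theorem 3.4, $\{g(x^k)\}$ is bounded.

(a) The first claim follows from Lemma 3.2 and the continuity of $F$ and $g$. Under **(B)**, the sequence $\{x^k\}$ is bounded.

(b) A subsequence of $\{g(x^j)\}_{j\in\overline N}$ converges to a point of $C$, which has the form $g(\bar x)$. Under **(L)** we also have $F(x^j)\to F(\bar x)$ along this subsequence, and Lemma 3.2 gives $\bar x\in S$. Under **(B)**, take for $\bar x$ an accumulation point provided by (a). □

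The statements in [10] do not distinguish $\hat N$ from $\overline N$, although the proof of Lemma 3.6 there extracts a further subsequence as we do. We recover those statements by choosing $\hat N$ as the set $\overline N$. Example 4.2 shows that the extraction cannot be omitted for an arbitrary $\overline N$.

Finally, we obtain [10, Theorems 3.10 and 3.11].

**Theorem 3.6.** *Assume **A1** and **R1**–**R5**, and suppose that **A2** holds at every solution with the modulus $\beta$ that appears in **R4**.*

*(a) Under **(L)** or **(B)**, there is $\bar x\in S$ such that $g(x^k)\to g(\bar x)$, and every accumulation point of $\{x^k\}$ belongs to $S$.*

*(b) If $g^{-1}$ is a continuous function on $C$, then $\{x^k\}$ converges to a solution.*

*Proof.* (a) Take $\bar x\in S$ from Theorem 3.5(b). By Theorem 3.4 applied at $\bar x$, the sequence $\|g(x^k)-g(\bar x)\|_D$ converges. It tends to zero along $\hat N$, so its limit is zero.

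If $\hat x$ is an accumulation point of $\{x^k\}$, then $g(\hat x)=g(\bar x)$. Inequality (3.2) at $\bar x$ then forces $F(\hat x)=F(\bar x)$, so $\hat x\in S$.

(b) A bounded subset of $C$ has compact closure in $C$, so **(B)** holds. By (a), $x^k=g^{-1}(g(x^k))\to\bar x$. □

**Remark 3.7.** We used **R3** only to obtain

$$
\sum_k\lambda_k\,\varepsilon_k(W(x^*))<\infty. \tag{3.4}
$$

It can therefore be replaced by (3.4) at the solution of **A2** in Theorems 3.4 and 3.5, and by (3.4) at every solution in Theorem 3.6.

## 4. Examples

The proofs above do not depend on this section.

**Example 4.1. (Condition (3.4) is strictly weaker than R3.)** Let $n=1$, $F(x)=g(x)=x$, $C=[0,1]$ and $C_k=[\frac1{k+1},1]$. Take $D=\alpha=\beta=1$ and $\lambda_k=\frac12$. Then $S=\{0\}$, **A2** holds and $W(0)=0$. Since $\varepsilon_k(0)=(k+1)^{-2}$, condition (3.4) holds. However, $d_\gamma^D(C_k,C)\ge(k+1)^{-1}$ for every $\gamma\ge0$, so **R3** fails.

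**Example 4.2. (Cocoercivity at one solution gives only subsequential convergence.)** Identify $\mathbb R^2$ with $\mathbb C$. Let $g$ be the identity, $D=I$, $C_k=C=\{|x|\le2\}$, $\alpha=1$ and $\lambda_k=\frac12$. Put

$$
F(x)=\tfrac12(s^2+is)\,x,\qquad s=\max\{|x|-1,0\}.
$$

On $C$ we have $s\le1$, so

$$
|F(x)|^2=\tfrac14s^2(1+s^2)|x|^2\le\tfrac12s^2|x|^2=\langle F(x),x\rangle .
$$

Thus **A2** holds at the solution $x^*=0$ with $\beta=1$. Conditions **R1**–**R5**, **(L)** and **(B)** hold as well.

The same inequality gives $|x-F(x)|\le|x|$ on $C$, so the projection is inactive. Hence $R_k(x^k)=F(x^k)$ and

$$
x^{k+1}=m_kx^k,\qquad m_k=1-\tfrac14(s_k^2+is_k),
$$

where $s_k$ is the value of $s$ at $x^k$. Start from $x^0=2$. Since $|m_k|^2=1-\frac7{16}s_k^2+\frac1{16}s_k^4$, we have $1-\frac14s_k^2\le|m_k|\le1-\frac3{16}s_k^2$. By induction,

$$
0<s_k\left(1-\tfrac12s_k\right)\le s_{k+1}\le s_k-\tfrac3{16}s_k^2 .
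$$

The upper bound gives $s_k\to0$. The lower bound then gives $\sum_ks_k=\infty$, since otherwise $\prod_k(1-\frac12s_k)$ would be positive.

Step $k$ rotates the iterate clockwise through the angle $\arctan\big(s_k/(4-s_k^2)\big)$. These angles tend to zero and have infinite sum. So the residuals tend to zero along the whole sequence, while every point of the unit circle is an accumulation point of $\{g(x^k)\}$.

## 5. Conclusions

We have derived the convergence theorems of [10], under their original hypotheses, from the single inequality (3.3) and a passage to the limit in (2.1). The simplification comes from the inclusion $C_k\subset C$. Through Lemma 2.1, it turns the change of constraint set into an additive error in the squared distance, determined by the solution and the sets alone. Boundedness of $\{g(x^k)\}$ then follows from the same summation that controls the residuals. The argument also shows that the uniform requirement **R3** may be replaced by the weaker pointwise condition (3.4), as described in Remark 3.7.
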